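\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\MU}{\mathcal{M}_1(U)}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }

\begin{document}

\begin{center}
{\large\bf A SHORT PROOF OF THE STOCHASTIC MINIMUM PRINCIPLE FOR RELAXED CONTROLS WITH PARTIAL INFORMATION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf ABSTRACT}\end{center}
We give a short proof of the minimum principle of Ahmed and Charalambous for diffusions and jump diffusions whose coefficients are averaged against a relaxed control. The state is never differentiated with respect to the control, and neither It\^o's formula nor an existence theorem for backward equations is used. We assume Lipschitz dynamics, data differentiable in the state, and cost gradients of linear growth. On a general filtration the adjoint equation contains an orthogonal martingale, which vanishes under martingale representation. The growth condition and this term are absent from the original statement; two examples show that neither can simply be omitted.

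\section{Introduction}

Pontryagin's principle says that an optimal control minimizes a Hamiltonian formed from the state and an adjoint variable. Stochastic versions go back to Kushner \cite{Ku}, Bismut \cite{Bi} and Bensoussan \cite{Be}. When the diffusion is controlled and the control domain is not convex, Peng's principle \cite{Pe} requires a second adjoint equation. For the history see \cite{YZ}.

If the coefficients are averaged against a measure valued control, they become affine in the control and one adjoint equation is enough \cite{Ba}. Ahmed and Charalambous \cite{AC} treat this model for a controller who has only partial information. Their main theorem, \cite[Theorem 5.1]{AC}, is the minimum principle in integral form. It is followed by a pointwise form and by an extension to jumps.

The usual proof of such a result has four parts. One shows that the difference quotients of the state converge to the solution of a variational equation, differentiates the cost, solves a backward equation, and removes the variational process by It\^o's product formula. This scheme underlies \cite{AC}, where the adjoint pair is obtained from the Riesz theorem, and it remains in use for more elaborate models \cite{QYCZ,XY}. A second approach regards the adjoint pair as a Lagrange multiplier \cite{BS}. Its difficulty is that the state constraint is not known to be continuously differentiable on $L_2$. Jourani and Silva \cite{JS} overcome this, for regular controls and a Brownian filtration, by means of Ekeland's principle, metric regularity and exact penalization.

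In this article the multiplier is constructed first, without using optimality, and afterwards only real valued functions are expanded. One contraction estimate gives the state, an $O(\varepsilon)$ bound on its perturbation, and the multiplier. The identity defining the multiplier writes the increment of the cost as an increment of the Hamiltonian plus two Taylor remainders, and the $O(\varepsilon)$ bound disposes of these. By Fubini's theorem, the same identity is the adjoint equation. Thus no convergence of difference quotients, duality computation or abstract multiplier rule is needed. The stochastic integral enters only through its martingale property and its isometry, so jumps require no further argument. Continuity of the derivatives, assumed in \cite{AC,JS}, is not used.

The individual devices are known; the contribution is their arrangement into a short complete proof. The space of intensities and the use of the Riesz theorem on it are taken from \cite{AC}, the convex perturbation from \cite{Be,Ba,AC}, and the weighted norm from Bielecki \cite{Bk}. For a Brownian filtration, Lemma 4.1 is essentially \cite[Proposition 3.1]{BS}, proved there by martingale representation and It\^o's formula. Solving a backward equation by duality is the transposition method of L\"u and Zhang \cite{LZ}, and the orthogonal martingale is standard \cite{EH}. Increment formulas for the cost go back to Rozonoer \cite{Ro}. Their stochastic forms are familiar from sufficiency proofs \cite{YZ} and from successive approximation methods \cite{KSS}.

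Section 2 states the problem and compares our assumptions with those of \cite{AC}. Section 3 contains the contraction estimate and Section 4 constructs the adjoint process. The minimum principle is proved in Section 5 and extended to jumps in Section 6. Section 7 gives the two examples.

\section{Formulation of the Relaxed Control Problem}

Let $I=[0,T]$ and let $(\Omega,\F,\{\F_t\},P)$ satisfy the usual conditions. Let $W$ be an $R^m$-valued $\F_t$-Brownian motion, and let $x_0$ be an $\F_0$-measurable, square integrable random vector in $R^n$. We write $\E$ for expectation and $\|\cdot\|_2$ for the norm of $L_2(\Omega)$. All processes are jointly measurable. Adapted integrands that agree $dt\times dP$-a.e.\ are identified, and their predictable representatives are used in stochastic integrals. The space $B^a_\infty$ consists of the adapted $R^n$-valued processes with $\sup_t\|x(t)\|_2<\infty$.

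Let $U\subset R^d$ be compact, and let $\MU$ be the set of probability measures on $U$. The information available to the controller is given by $\sigma$-algebras $\G_t\subset\F_t$, and $\Uad$ is the convex set of $\G_t$-adapted $\MU$-valued processes. A function of $\xi\in U$ is extended to $\MU$ by integration, for example $b(t,x,\mu)=\int_U b(t,x,\xi)\mu(d\xi)$. The system and the cost are
\begin{gather}
dx(t)=b(t,x(t),u_t)\,dt+\sigma(t,x(t),u_t)\,dW(t),\qquad x(0)=x_0,\label{state}\\
J(u)=\E\Big\{\int_I\ell(t,x(t),u_t)\,dt+\Phi(x(T))\Big\}.\label{cost}
\end{gather}
A control is optimal if it minimizes $J$ over $\Uad$.

Put $X_0=\mathcal L(R^m,R^n)$, with the trace scalar product, and regard $f=(b,\sigma)$ as a map into the Hilbert space $X=R^n\times X_0$. We assume that $f,\ell,\Phi$ are Borel and that, for some nonnegative $K\in L_2(I)$, $h\in L_1(I)$ and $c\in R$, the following hold for all $t,x,y,\xi$.
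\begin{itemize}
\item[(H1)] $|f(t,0,\xi)|\le K(t)$ and $|f(t,x,\xi)-f(t,y,\xi)|\le K(t)|x-y|$.
\item[(H2)] $f$, $\ell$ and $\Phi$ are differentiable in $x$.
\item[(H3)] $|\ell(t,0,\xi)|\le h(t)$, $\ |\ell_x(t,x,\xi)|\le h(t)(1+|x|)$, $\ |\Phi_x(x)|\le c(1+|x|)$.
\end{itemize}
By dominated convergence they remain true with $\mu\in\MU$ in place of $\xi$. The Hamiltonian is defined for $p=(\psi,Q)\in X$ by
\begin{equation}\label{ham}
H(t,x,p,\mu)=(f(t,x,\mu),p)+\ell(t,x,\mu),
\end{equation}
so that $H=(b,\psi)+\mathrm{tr}(Q^*\sigma)+\ell$.

\head{Remark 2.1} Apart from the bounds on $\ell_x$ and $\Phi_x$, these assumptions follow from (A1)--(A4), (a2) and (NC1) of \cite{AC}. The two gradient bounds are the customary ones \cite{BS,JS}. They are not listed in \cite{AC}, but some such condition is needed where the cost is differentiated under the expectation. Without one the theorem is false (Example 7.2).

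\head{Remark 2.2} We are concerned only with necessary conditions. Existence of optimal controls and approximation by regular controls are neither used nor claimed. When $\sigma$ is controlled, the relaxed problem above and the regular problem can in fact have different values \cite{BMM}.

\section{Existence of Solutions and Dependence on Controls}

For a separable Hilbert space $V$, let $L_2^a(I,V)$ be the space of adapted elements of $L_2(I\times\Omega,V)$. For $r\in L_2^a(I,X_0)$ put $Mr(t)=\int_0^t r\,dW$. We use only the following property of this integral.
\begin{itemize}
\item[(M)] $M$ is linear, $Mr$ is a c\`adl\`ag martingale, and $\E|Mr(t)|^2=\E\int_0^t|r|^2ds$ for $t\in I$.
\end{itemize}
Let $\HH=L_2^a(I,X)$, with scalar product $\langle p,z\rangle=\E\int_I(p,z)\,dt$. The semimartingale with intensity $z=(v,r)\in\HH$ is
\[
Sz(t)=\int_0^t v\,ds+Mr(t).
\]
By (M) and the Cauchy--Schwarz inequality,
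\begin{equation}\label{S}
\E|Sz(t)|^2\le (T+1)\,\E\int_0^t|z|^2ds .
\end{equation}
Let $w(t)=\exp\{-4(T+1)\int_0^tK^2ds\}$. Then $\|z\|_w^2=\E\int_I w|z|^2dt$ defines an equivalent norm on $\HH$. Since $(T+1)\int_s^TK^2w\,dt\le w(s)/4$, inequality (\ref{S}) and Fubini's theorem give
\begin{equation}\label{key}
\E\int_I wK^2|Sz|^2dt\le\tfrac14\|z\|_w^2 .
\end{equation}

\head{Lemma 3.1} Assume (H1). For each $u\in\Uad$, equation (\ref{state}) has a unique solution in $B^a_\infty$. Let $u^o,u\in\Uad$, and for $0\le\varepsilon\le1$ let $x^\varepsilon$ be the solution for $u^\varepsilon=u^o+\varepsilon(u-u^o)$. Write $x^o$ for the solution at $\varepsilon=0$. Then, with $\kappa$ independent of $\varepsilon$,
\begin{equation}\label{Oeps}
\sup_{t\in I}\|x^\varepsilon(t)-x^o(t)\|_2\le\kappa\varepsilon .
\end{equation}

\head{Proof.} The solutions in $B_\infty^a$ are the processes $x_0+Sz$, where $z\in\HH$ is a fixed point of $F_u(z)=f(\cdot,x_0+Sz,u)$. By (H1), (\ref{S}) and (\ref{key}), $F_u$ maps $\HH$ into itself with Lipschitz constant $1/2$ for $\|\cdot\|_w$. Hence it has exactly one fixed point. Since $F_u$ is affine in $u$, the fixed points $z^\varepsilon,z^o$ for $u^\varepsilon,u^o$ satisfy
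\[
z^\varepsilon-z^o=F_{u^\varepsilon}(z^\varepsilon)-F_{u^\varepsilon}(z^o)+\varepsilon\,(F_u(z^o)-z^o).
\]
Thus $\|z^\varepsilon-z^o\|_w\le2\varepsilon\|F_u(z^o)-z^o\|_w$, and (\ref{S}) gives (\ref{Oeps}). $\bullet$

\section{Construction of the Adjoint Process}

Let $\NN$ be the set of c\`adl\`ag, square integrable, $R^n$-valued martingales $N$ with $N(0)=0$ and $\E(N(T),Mr(T))=0$ for all $r\in L_2^a(I,X_0)$. The filtration has the \emph{representation property} if every square integrable $R^n$-valued martingale starting at zero has the form $Mr$. In that case $\NN=\{0\}$.

The next lemma restates a backward equation as an identity in $\HH$.

\head{Lemma 4.1} Let $\eta\in L_2(\Omega,\F_T;R^n)$, and let $g$ be an adapted $R^n$-valued process with $\int_I\|g(t)\|_2dt<\infty$. For $p=(\psi,Q)\in\HH$ the following are equivalent.
\begin{itemize}
\item[(i)] $\langle p,z\rangle=\E\{\int_I(g,Sz)\,dt+(\eta,Sz(T))\}$ for all $z\in\HH$.
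\item[(ii)] There is $N\in\NN$ such that a c\`adl\`ag adapted representative of $\psi$ satisfies
\[
-d\psi=g\,dt-d(MQ)-dN,\qquad\psi(T)=\eta .
\]
\end{itemize}
This representative belongs to $B^a_\infty$.

\head{Proof.} Put $G=\eta+\int_Ig\,dt$ and take the c\`adl\`ag version of
\[
Y(t)=\E\{G|\F_t\}-\int_0^tg\,ds=\E\Big\{\eta+\int_t^Tg\,ds\,\Big|\,\F_t\Big\}.
\]
Clearly $Y\in B^a_\infty$. Let $z=(v,r)$. By (M), the left side of (i) is
\[
\E\int_I(\psi,v)\,dt+\E(MQ(T),Mr(T)).
\]
By Fubini's theorem and $\E(g(t),Mr(t))=\E(g(t),Mr(T))$, the right side is
\[
\E\int_I(Y,v)\,dt+\E(G,Mr(T)).
\]
So (i) says that $\psi=Y$ a.e.\ and that $G-MQ(T)$ is orthogonal to every $Mr(T)$. If this holds, then $N(t)=\E\{G|\F_t\}-\E\{G|\F_0\}-MQ(t)$ belongs to $\NN$, and $Y$ satisfies (ii). Conversely, integrating (ii) over $(t,T]$ and conditioning on $\F_t$ gives $\psi=Y$. Integrating over $(0,T]$ gives $G-MQ(T)=\psi(0)+N(T)$, which is orthogonal to every $Mr(T)$. $\bullet$

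\head{Lemma 4.2} Assume (H1)--(H3), and let $u^o\in\Uad$ have state $x^o$. There is exactly one $p\in\HH$ such that, for all $z\in\HH$,
\begin{equation}\label{mult}
\langle p,z\rangle=\E\Big\{\int_I\big(H_x(t,x^o,p,u^o),Sz\big)\,dt+\big(\Phi_x(x^o(T)),Sz(T)\big)\Big\}.
\end{equation}

\head{Proof.} Define
\[
Az=f_x(\cdot,x^o,u^o)\,Sz,\qquad
L(z)=\E\Big\{\int_I(\ell_x(t,x^o,u^o),Sz)\,dt+(\Phi_x(x^o(T)),Sz(T))\Big\}.
\]
The functional $L$ is bounded on $\HH$ by (H3) and (\ref{S}). The operator norm of $f_x$ is at most $K(t)$, so (\ref{key}) gives $\|Az\|_w\le\frac12\|z\|_w$, and $\mathrm{Id}-A$ has a bounded inverse. Now (\ref{mult}) reads $\langle p,(\mathrm{Id}-A)z\rangle=L(z)$. Its only solution is the Riesz representative of $L\circ(\mathrm{Id}-A)^{-1}$. $\bullet$

\section{Necessary Conditions for Optimal Relaxed Controls}

We now prove the main theorem, and then deduce its pointwise form.

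\head{Theorem 5.1} Assume (H1)--(H3), and let $u^o\in\Uad$ be optimal, with state $x^o$. There exist a semimartingale $m^o=Sp$ with intensity $p=(\psi,Q)\in\HH$ and a martingale $N\in\NN$ such that the following hold.

\smallskip\noindent (1) For all $u\in\Uad$,
\begin{equation}\label{min}
\E\int_IH(t,x^o(t),p(t),u_t)\,dt\ \ge\ \E\int_IH(t,x^o(t),p(t),u^o_t)\,dt .
\end{equation}
(2) The process $x^o$ is the unique solution in $B_\infty^a$ of (\ref{state}) with $u=u^o$.

\smallskip\noindent (3) With $V_Q$ defined by $(V_Q(t),\zeta)=\mathrm{tr}\big(Q^*(t)\,\sigma_x(t,x^o(t),u^o_t)\zeta\big)$ for $\zeta\in R^n$,
\begin{equation}\label{adj}
\begin{split}
-d\psi&=\big\{b_x^*(t,x^o,u^o)\psi+V_Q+\ell_x(t,x^o,u^o)\big\}dt-Q\,dW-dN,\\
\psi(T)&=\Phi_x(x^o(T)).
\end{split}
\end{equation}
Equation (\ref{adj}) determines $(p,N)\in\HH\times\NN$ uniquely, and $\psi\in B^a_\infty$. If the filtration has the representation property, then $N=0$.

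\head{Proof.} Assertion (2) is in Lemma 3.1. For any $p\in\HH$, write $H(x,\mu)$ for $H(t,x,p(t),\mu)$ and put
\[
\gamma(t)=K(t)|p(t)|+h(t)(1+|x^o(t)|).
\]
Then $\int_I\|\gamma(t)\|_2dt<\infty$. By (H1), (H3) and the mean value theorem, for all $\mu\in\MU$ and $y\in R^n$,
\begin{equation}\label{lip}
|H_x(x^o,\mu)|\le\gamma,\qquad |H(x^o+y,\mu)-H(x^o,\mu)|\le\gamma|y|+h|y|^2 .
\end{equation}
The expression in braces in (\ref{adj}) is $g=H_x(x^o,u^o)$. By Lemma 4.1, $p$ solves (\ref{adj}) for some $N\in\NN$ if and only if it satisfies (\ref{mult}). Lemma 4.2 gives exactly one such $p$, and (\ref{adj}) then determines $N$. It remains to prove (1) for this $p$.

Fix $u\in\Uad$. In the notation of Lemma 3.1, let $y^\varepsilon=x^\varepsilon-x^o=S(z^\varepsilon-z^o)$. By (\ref{ham}), $\ell(t,x^\varepsilon,u^\varepsilon)=H(x^\varepsilon,u^\varepsilon)-(p,z^\varepsilon)$. Hence
\begin{align*}
J(u^\varepsilon)-J(u^o)={}&\E\int_I\{H(x^\varepsilon,u^\varepsilon)-H(x^o,u^o)\}\,dt\\
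&+\E\{\Phi(x^\varepsilon(T))-\Phi(x^o(T))\}-\langle p,z^\varepsilon-z^o\rangle .
\end{align*}
Substitute (\ref{mult}) for the last term. Since $H$ is affine in the control and $u^o$ is optimal,
\begin{equation}\label{incr}
0\le\varepsilon\,\E\int_I\{H(x^\varepsilon,u)-H(x^\varepsilon,u^o)\}\,dt+\E\int_IR_t(y^\varepsilon(t))\,dt+\E\tilde R(y^\varepsilon(T)),
\end{equation}
where
\begin{align*}
R_t(y)&=H(x^o+y,u^o)-H(x^o,u^o)-(H_x(x^o,u^o),y),\\
\tilde R(y)&=\Phi(x^o(T)+y)-\Phi(x^o(T))-(\Phi_x(x^o(T)),y).
\end{align*}
By (\ref{Oeps}) and (\ref{lip}), replacing $x^\varepsilon$ by $x^o$ changes the first term of (\ref{incr}) by $O(\varepsilon^2)$. So (\ref{min}) follows once the two remainders are shown to be $o(\varepsilon)$ along $\varepsilon=1/k$, $k\to\infty$.

Put $\rho_t(y)=\min\{2\gamma(t),|R_t(y)|/|y|\}$ and $\rho_t(0)=0$. By (\ref{lip}), $|R_t(y)|\le\rho_t(y)|y|+h(t)|y|^2$. The Cauchy--Schwarz inequality and (\ref{Oeps}) give
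\[
\frac1\varepsilon\,\E\int_I|R_t(y^\varepsilon(t))|\,dt\le\kappa\int_I\|\rho_t(y^\varepsilon(t))\|_2\,dt+\varepsilon\kappa^2\int_Ih\,dt .
\]
For each $t$ we have $\E\sum_k|y^{1/k}(t)|^2<\infty$, so $y^{1/k}(t)\to0$ a.s. By differentiability, $\rho_t(y^{1/k}(t))\to0$ a.s. Since $\rho_t\le2\gamma(t)$, dominated convergence, first in $\omega$ and then in $t$, shows that the right side tends to zero. The same argument applies to $\tilde R$, without the time integral and with $c(1+|x^o(T)|)$ and $c$ in place of $\gamma$ and $h$. $\bullet$

\head{Remark 5.2} With $N=0$, assertions (1)--(3) are exactly those of \cite[Theorem 5.1]{AC}. The augmented filtration generated by $x_0$ and $W$ has the representation property \cite[Theorem III.4.34]{JaS}. On any filtration, uniqueness shows that $N=0$ whenever the adjoint equation of \cite{AC} has a solution in $\HH$ at all. Example 7.1 shows that it may have none.

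\head{Corollary 5.3} In the setting of Theorem 5.1, suppose that $\{\G_t\}$ is a filtration satisfying the usual conditions. Then for each $\mu\in\MU$,
\begin{equation}\label{pt}
\E\{H(t,x^o(t),p(t),\mu)|\G_t\}\ge\E\{H(t,x^o(t),p(t),u^o_t)|\G_t\}\qquad dt\times dP\text{-a.e.}
\end{equation}
If $H$ is continuous in $\xi\in U$, versions can be chosen so that the exceptional set does not depend on $\mu$, and (\ref{pt}) for all $\mu$ is equivalent to (\ref{min}). If $\G_t=\F_t$, the conditioning can be removed.

\head{Proof.} Let $\Theta$ be a $dt\times dP$-integrable process with values in a separable Banach space. There is a $\G_t$-progressive process $\hat\Theta$ equal to $\E\{\Theta_t|\G_t\}$ for a.e.\ $t$. Indeed, for step functions on rectangles $B\times\Gamma\subset I\times\Omega$ one uses the c\`adl\`ag martingales $P(\Gamma|\G_t)$. These step functions are dense in $L_1$, and conditioning is a contraction.

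Apply this to $D=H(x^o,\mu)-H(x^o,u^o)$. The control equal to $\mu$ on $\{\hat D<0\}$ and to $u^o$ elsewhere is admissible. For it, (\ref{min}) gives $\E\int_I\hat D\,1_{\{\hat D<0\}}dt\ge0$, which proves (\ref{pt}).

If $H$ is continuous in $\xi$, then $\Theta=H(x^o,\cdot)$ is a $C(U)$-valued process, integrable by (H1) and (H3). For every $\G_t$-measurable $\nu$ with values in $\MU$ we have $\E\{H(x^o,\nu)|\G_t\}=\int_U\hat\Theta_t\,d\nu$. Use (\ref{pt}) with $\mu=\delta_\xi$ for $\xi$ in a countable dense subset of $U$. This gives $\int_U\hat\Theta_t\,du^o_t=\min_U\hat\Theta_t$ outside one null set, and there (\ref{pt}) holds for all $\mu$. Taking $\mu=u_t(\omega)$ and integrating gives back (\ref{min}). $\bullet$

\section{Extension to Systems with Jumps}

Let $\pi$ be a L\'evy measure on $Z=R^n\setminus\{0\}$, finite or not. Let $q$ be the compensated measure of an $\F_t$-Poisson random measure with intensity $\pi(de)dt$, independent of $W$. We keep the cost (\ref{cost}) and consider, for a Borel function $C$ with values in $R^n$,
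\begin{equation}\label{jump}
dx=b(t,x,u_t)\,dt+\sigma(t,x,u_t)\,dW+\int_ZC(t,x(t-),e,u_t)\,q(de\times dt),\quad x(0)=x_0 .
\end{equation}
Redefine
\begin{gather*}
X_0=\mathcal L(R^m,R^n)\times L_2(Z,\pi;R^n),\qquad f(t,x,\xi)=\big(b(t,x,\xi),\sigma(t,x,\xi),C(t,x,\cdot,\xi)\big),\\
M(Q,\varphi)(t)=\int_0^tQ\,dW+\int_0^t\!\!\int_Z\varphi(s,e)\,q(de\times ds).
\end{gather*}
The objects $X,\HH,S,\NN$ and $H$ are defined from these as before. For $p=(\psi,Q,\varphi)$,
\[
H=(b,\psi)+\mathrm{tr}(Q^*\sigma)+\int_Z(C,\varphi)\,\pi(de)+\ell .
\]

\head{Theorem 6.1} Assume (H1)--(H3) for this $f$, with differentiability in the norm of $X$. Let $u^o$ be optimal, and let $x^o\in B_\infty^a$ be the corresponding solution of (\ref{jump}). Then
\[
-d\psi=H_x(t,x^o,p,u^o)\,dt-Q\,dW-\int_Z\varphi(t,e)\,q(de\times dt)-dN,\qquad\psi(T)=\Phi_x(x^o(T)),
\]
has a unique solution $(p,N)\in\HH\times\NN$. Inequality (\ref{min}) holds for all $u\in\Uad$, and Corollary 5.3 remains valid. Under the representation property, $N=0$.

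\head{Proof.} Each of the two stochastic integrals is a martingale and satisfies its isometry. They are orthogonal, one being continuous and the other purely discontinuous. So (M) holds. Also $x(t-)=x(t)$ $dt\times dP$-a.e., so (\ref{jump}) is again the equation $x=x_0+Sf(\cdot,x,u)$. The proofs in Sections 3--5 use nothing else about $M$ or the separable Hilbert space $X_0$. They apply with $(Q,\varphi)$ in place of $Q$. $\bullet$

\head{Remark 6.2} In \cite[Theorem 6.1]{AC} the measure $\pi$ is finite and $C_x$ is bounded. Differentiability of $C$ in $L_2(Z,\pi;R^n)$ then follows by dominated convergence, and (H1) follows from (A1)--(A4), (A6) and (A7) there. The augmented filtration generated by $x_0$, $W$ and $q$ has the representation property \cite[Theorem III.4.34]{JaS}.

\section{Two Examples Concerning the Statement}

Both examples have $n=m=1$ and $\sigma=\ell=0$, and both satisfy all the assumptions listed in \cite{AC}. In each, $H_x=0$, so the adjoint equation forces $\psi(t)=\E\{\Phi_x(x^o(T))|\F_t\}$.

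\head{Example 7.1} \emph{The martingale $N$ cannot be omitted on a general filtration.} Take
\[
T=2,\quad U=\{-1,1\},\quad x_0=0,\quad b=\xi\,1_{(1,2]}(t),\quad\Phi(x)=-x^2/2 .
\]
Let $\theta$ be a fair random sign independent of $W$, and let $\G_t=\F_t$ be the augmented filtration generated by $W$ and $\theta1_{[1,2]}(t)$. Every control gives $|x(2)|\le1$, so a control equal to $\delta_\theta$ on $(1,2]$ is optimal. For it, $\psi(t)=-\theta1_{[1,2]}(t)$. This process jumps, whereas a solution of (\ref{adj}) with $N=0$ is continuous.

\head{Example 7.2} \emph{The gradient bounds in (H3) cannot simply be omitted, even when the adjoint equation is solvable.} Take $T=1$, $U=\{0,1\}$, $b=\xi$, and $P(x_0=2k)=2^{-k}$ for $k\ge1$. Let $\F_t$ be generated by $x_0$ and $W$, and let $\G_t$ be trivial. Then $x(1)=x_0+a$, where $a=\int_0^1u_t(\{1\})\,dt\in[0,1]$ is deterministic. Put $\beta(s)=2s^2/(1+s^2)$ and choose a bounded $\Phi\in C^1(R)$ with
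\[
\Phi(2k+a)=\beta(2^ka)-a,\qquad 0\le a\le1,\quad k\ge1 .
\]
Since $\beta\ge0$ everywhere and $\beta\ge1$ on $[1,\infty)$,
\[
J(u)=\sum_{k\ge1}2^{-k}\beta(2^ka)-a\ \ge\sum_{k\ge1,\ 2^{-k}\le a}2^{-k}-a\ \ge\ 0 .
\]
So $u^o\equiv\delta_0$, which has cost zero, is optimal. Here $\Phi_x(x^o(1))=-1$, and hence $\psi=-1$, $Q=0$, $N=0$ and $H=-\xi$. Inequality (\ref{min}) fails for $u\equiv\delta_1$.

\end{document}
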